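\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cM}{\mathcal M}
\newcommand{\sC}{\mathsf C}
\newcommand{\sT}{\mathsf T}
\newcommand{\sS}{\mathsf S}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\bx}{\mathbf x}
\newcommand{\be}{\mathbf e}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\rg}[1]{\mathring{#1}}

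\title{Depth-$\mu$P for All Time:\\ Sharp Uniform Convergence of Trained Linear Residual Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yang, Yu, Zhu and Hayou \cite{tp6} showed that a linear residual network under Depth-$\mu$P, trained for a fixed number of SGD steps, has a limit when the width $n$ and then the depth $L$ go to infinity. Zhang and Hayou \cite{zh} obtained the joint limit, with error $n^{-1/2}+L^{-1/2}$ under gradient clipping, again for a fixed number of steps. We show that the limit describes the \emph{entire} training run. For scalar outputs, any smooth strongly convex loss and targets of any size, the outputs and feature kernels stay within $O(n^{-1/2}+L^{-1})$ of their limits at all steps simultaneously, with high probability. Neither clipping nor a relation between $n$ and $L$ is needed, and the rate is optimal. The result covers gradient descent and multi-epoch SGD with small learning rates, taken square summable if the batches have no common minimizer. It extends to vector outputs whenever the limiting gradient flow is bounded, which we verify for whitened least squares. The Gaussian process limit of a neuron then holds in the supremum norm over all of training. For a fixed number of steps, the optimal rate holds at every learning rate. Over an infinite horizon, some restriction on the learning rate is necessary.
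\end{abstract}

\section{Introduction}

Large neural networks are too expensive to tune directly, so their hyperparameters are often chosen on smaller models. Scaling limits give a reason to expect this to work: two networks that are close to the same limit are close to each other. The Maximal Update Parametrization ($\mu$P) provides such a limit in width \cite{tp4,tp5}. Depth-$\mu$P \cite{tp6} extends it to depth by multiplying each of the $L$ residual branches by $1/\sqrt L$.

The rigorous core of \cite{tp6} is a theorem on linear residual networks. For any fixed number $T$ of SGD steps, the trajectory of a neuron converges to a Gaussian process as $n\to\infty$ and then $L\to\infty$. Networks, however, are trained until the loss stops improving, and this takes more steps as the learning rate decreases. The estimates of \cite{tp6} and of its successor \cite{zh} are proved by induction on the step, with constants that grow each time. They leave open whether a finite network eventually drifts away from its limit. In this paper we remove the dependence on $T$ and determine the exact order of the error (Table~\ref{tab}).

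\begin{table}[t]
\centering
\caption{Limit theorems for trained linear residual networks under Depth-$\mu$P.}\label{tab}
\begin{tabular}{lllll}
\toprule
 & Limit & Steps & Training & Error\\
\midrule
\cite{tp6} & $n$, then $L=2^j$ & fixed $T$ & SGD & $C_T/L$ at $n=\infty$\\
\cite{zh} & joint & fixed $T$ & GD & $o(1)$ in probability\\
\cite{zh} & joint & fixed $T$ & clipped GD & $C_T(n^{-1/2}+L^{-1/2})$\\
Theorem~\ref{thm:finite} & joint & fixed $T$ & SGD & $C_T(n^{-1/2}+L^{-1})$\\
Theorem~\ref{thm:main} & joint & \textbf{all} & small-step SGD & $C(n^{-1/2}+L^{-1})$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Convergence at All Training Times}
Write $F_t$ for the linear map computed by the network at step $t$, and $\rg F_t$ for its limit. Our main result, Theorem~\ref{thm:main}, gives
\[
\sup_{t\ge0}|F_t-\rg F_t|\le C\Big(\sqrt{\frac{\log(1/\delta)}{n}}+\frac1L\Big)
\qquad\text{with probability at least }1-\delta,
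\]
and the same bound for the feature kernels.
\begin{itemize}[leftmargin=*]
\item One constant and one event serve all admissible learning rate schedules and all orderings of the batches.
\item The initial loss need not be small, so the features may travel arbitrarily far from initialization.
\item The theorem needs the gradient flow of the limit to be bounded. We prove this for scalar outputs or inputs, and for whitened least squares in any dimension. The setting of \cite{tp6} has scalar inputs and outputs.
\end{itemize}

\subsection{Optimality of the Rate}
Both terms are attained within the first step of training (Proposition~\ref{prop:lower}). Zhang and Hayou observed a depth error near $1/L$ in experiments and suggested that their $L^{-1/2}$ bound could be sharpened. Our results confirm this for unclipped training. They also showed that without clipping the second moment of the output diverges as $L\to\infty$, which is why our bounds are stated with high probability.

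\subsection{Large Learning Rates}
For full-batch descent, the uniform bound holds at any learning rate for which the limit converges to a linearly stable minimum (Theorem~\ref{thm:large}). Beyond that stability threshold it can fail, even on one datapoint (Proposition~\ref{prop:unstable}).

\section{Related Works}

\subsection{Width Scaling and $\mu$P}
Tensor Programs \cite{tp4} describe any fixed number of steps at infinite width. For linear networks of fixed depth, Chizat, Colombo, Fern\'andez-Real and Figalli \cite{ccff} realized the limit as a deterministic network whose initial weights are sums of shift operators. They proved exponential convergence of its gradient flow, and a width error bound for each fixed step. Our description of the limit is a continuous-depth version of their idea. For shallow networks, Glasgow and Bruna \cite{gb} used the convergence of the mean-field dynamics to obtain width bounds that are uniform in time.

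\subsection{Depth Scaling}
Width and depth limits commute at initialization \cite{hy}. Their behavior during training was derived in \cite{bordelon} by dynamical mean field theory, and studied for pre-activation blocks in \cite{ywg}. For two-layer blocks with $1/L$ scaling, \cite{ccm} proves a quantitative joint limit over a bounded number of steps. These works allow nonlinear activations, which we do not treat. The closest work is \cite{zh}. Like that paper, we expand around the untrained propagator and reduce the width limit to moments of products of propagators. An infinite horizon requires control of products of all lengths at once.

\subsection{Long-Time Behavior of Linear Networks}
Global convergence is known for nearly balanced initializations whose loss is below that of every rank-deficient predictor \cite{acgh}, for a special initialization at a rate polynomial in depth \cite{wwm}, and for Gaussian residual initialization with a small enough initial loss \cite{mc}. The depth-uniform rates of \cite{zp} assume a bound on the residual weights throughout training. We prove such a bound for the Depth-$\mu$P limit. In doing so we borrow the rank condition of \cite{acgh} and the decoupling into singular modes of \cite{saxe}.

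\section{Warm-Up: An Intuitive Explanation with One Datapoint}

This section is motivation only. Take scalar input and output, and the loss $\frac12(F-y)^2$. A gradient step has the form
\[
F_{t+1}-y=(1-\eta K_t)(F_t-y),
\]
where $K_t$ is an average over layers of a forward kernel times a backward kernel.

\paragraph{Where the rate comes from.} At initialization, $F_0$ has size $n^{-1/2}$. Each layer multiplies squared norms by about $1+1/L$, so $K_0\approx(1+1/L)^{L-1}=e-\Theta(1/L)$.

\paragraph{Why errors need not accumulate.} The error $z_t=F_t-\rg F_t$ satisfies
\[
z_{t+1}=(1-\eta\rg K_t)z_t-\eta(K_t-\rg K_t)(F_t-y).
\]
Old errors are damped, and new errors are proportional to the residual. If the residuals are summable, so are the new errors.

\paragraph{What has to be proved.} First, $K_t$ is a polynomial in the initial weights whose degree grows with $t$, yet $K_t-\rg K_t$ must be bounded independently of $t$. Second, $\rg K_t$ must stay away from zero however far the weights move. Third, with noisy labels the individual SGD steps are not summable, so their cancellation within an epoch must be used.

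\section{SGD Training Dynamics at Finite and Infinite Size}

The analysis has three steps.
\begin{enumerate}
\item We write the finite networks and the limit as one dynamical system, which sees the initialization only through a Gram kernel.
\item We show that this kernel is within $O(n^{-1/2}+L^{-1})$ of its limit. This estimate does not involve training.
\item We show that the limiting trajectory converges, and that it is stable for all time under perturbations of the kernel.
\end{enumerate}

\paragraph{Assumptions and Notations.} For an input $\xi\in\R^d$, the network is
\[
x^0=U\xi,\qquad x^l=x^{l-1}+\frac1{\sqrt L}W^lx^{l-1}\quad(l\in[L]),\qquad f=V^\top x^L\in\R^k.
\]
The entries of $U$, $W^l$ and $V$ start as independent centered Gaussians of variance $1$, $n^{-1}$ and $n^{-2}$. As in \cite[Section 4]{tp6}, $U$ and $V$ are frozen. Since $f=F\xi$ with $F\in\R^{k\times d}$, the loss on the batch at step $t$ is a function $\ell_t(F)$, and SGD reads
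\[
W^l_{t+1}=W_t^l-\eta_t\nabla_{W^l}\ell_t(F_t).
\]
The feature kernel $\sC_{s,t}\in\R^{d\times d}$ is defined by $\xi^\top\sC_{s,t}\xi'=\langle x_s^L(\xi),x_t^L(\xi')\rangle/n$. We write $|\cdot|$ for Euclidean and Frobenius norms.

\subsection{Residual Systems}

\begin{definition}
A \emph{$\kappa$-bounded system} consists of a real separable Hilbert space $\cH$, linear maps $\bar U:\R^d\to\cH$ and $\bar V:\R^k\to\cH$, and a measurable family of operators $\Phi(p,q)$ on $\cH$, for $p,q\in[0,1]$, that vanish unless $q<p$. All have operator norm at most $\kappa$. Its \emph{weights} are functions $A$ from $[0,1]$ to Hilbert--Schmidt operators, with $\|A\|^2=\int_0^1\|A(p)\|_{\rm HS}^2\dd p<\infty$. The forward pass, backward pass and predictor are
\begin{equation}\label{eq:passes}
\begin{aligned}
X(p)&=\Phi(p,0)\bar U+\int_0^1\Phi(p,q)A(q)X(q)\dd q,\qquad F=\bar V^*X(1),\\
B(p)&=\Phi(1,p)^*\bar V+\int_0^1\Phi(q,p)^*A(q)^*B(q)\dd q.
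\end{aligned}
\end{equation}
Training starts from $A_0=0$ and follows
\begin{equation}\label{eq:sgd}
A_{t+1}(p)=A_t(p)-B_t(p)\,g_t\,X_t(p)^*,\qquad g_t=\eta_t\nabla\ell_t(F_t).
\end{equation}
The feature kernel is $\sC_{s,t}=X_s(1)^*X_t(1)$.
\end{definition}

The finite network is exactly of this form. Take $\cH=\R^n$, $\bar U=U/\sqrt n$ and $\bar V=\sqrt n\,V$. Put $l(p)=\lceil Lp\rceil$ for $p<1$, and $l(1)=L+1$. Set
\[
\Phi(p,q)=\one_{\{l(q)<l(p)\}}\prod_{l(q)<l<l(p)}\Big(I+\frac{W_0^l}{\sqrt L}\Big),
\qquad A_t(p)=\sqrt L\,\big(W_t^{l(p)}-W_0^{l(p)}\big),
\]
with higher layers on the left. Then \eqref{eq:passes} is the discrete variation of constants formula, $X(p)\xi=x^{l(p)-1}/\sqrt n$, and \eqref{eq:sgd} is SGD.

\subsection{The Infinite Width and Depth Limit}\label{sec:limit}

Let $\mathcal K=L^2[0,1]\oplus L^2[0,1]$, and take the Fock space
\[
\cH=\bigoplus_{j\ge0}\mathcal K^{\otimes j}\otimes(\R^d\oplus\R^k).
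\]
Let $\bar U,\bar V$ be the inclusions of $\R^d,\R^k$ into the summand $j=0$. For $f\in L^2[0,1]$, define
\[
c_+(f)h=(f,0)\otimes h,\qquad c_-(f)h=(0,f)\otimes h,\qquad Z(f)=c_+(f)+c_-(f)^*.
\]
The two parts of $Z$ play the roles of the hat-kets and dot-kets of \cite{tp6}. Set $Z_0=I$, extend $Z_j(f_1\otimes\dots\otimes f_j)=Z(f_1)\cdots Z(f_j)$ linearly and continuously to $L^2([0,1]^j)$, and put
\begin{equation}\label{eq:free}
\Phi(p,q)=\sum_{j\ge0}Z_j\big(\one_{\{p>s_1>\dots>s_j>q\}}\big)\qquad(q<p).
\end{equation}
This is Biane's free multiplicative Brownian motion \cite{biane}. By Lemma~\ref{lem:fock} it defines a $9$-bounded system, the \emph{limit system}. A ring, as in $\rg F_t$, marks its quantities. They are deterministic, and $\rg F_0=0$ because $\Phi$ does not act on the factor $\R^d\oplus\R^k$.

For $T\le\infty$ and $\delta\in(0,1/2]$, write
\[
\Err_T=\sup_{s,t\le T}\big(|F_t-\rg F_t|+|\sC_{s,t}-\rg\sC_{s,t}|\big),
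\qquad
\eps_\delta=\eps_\delta(n,L)=\sqrt{\frac{\log(1/\delta)}n}+\frac1L.
\]

\begin{theorem}[Fixed horizon]\label{thm:finite}
Fix $T,\bar\eta<\infty$ and losses $\ell_0,\dots,\ell_{T-1}$ with locally Lipschitz gradients. There are $c,C>0$ such that whenever $\eps_\delta\le c$, with probability at least $1-\delta$ we have $\Err_T\le C\eps_\delta$ simultaneously for all learning rates $\eta_t\in[0,\bar\eta]$.
\end{theorem}

Sending $n\to\infty$ first shows that the sequential limit of \cite{tp6} exists along all depths, and that its outputs and kernels are $\rg F_t$ and $\rg\sC_{s,t}$.

\begin{proposition}[The rate is optimal]\label{prop:lower}
Let $d=k=1$, $\ell_0(F)=\frac12(F-y)^2$ and $\eta_0y\ne0$. There is $c>0$ such that for all large $n$ and $L$, we have $\Err_1\ge c(n^{-1/2}+L^{-1})$ with probability at least $1/2$.
\end{proposition}

The proofs are in Appendices~\ref{app:common} and~\ref{app:lower}.

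\section{Training for Infinitely Many Steps}\label{sec:main}

Fix batch losses $\ell^1,\dots,\ell^m$ on $\R^{k\times d}$ with locally Lipschitz Hessians. Assume that $\cL=\sum_i\ell^i$ is $\mu$-strongly convex for some $\mu>0$. Let $F_*$ be its minimizer, and let $\sigma=\max_i|\nabla\ell^i(F_*)|$ be the noise level. The main example is least squares with arbitrary labels and inputs that span $\R^d$. If the inputs do not span, the results apply to the network restricted to their span.

\begin{definition}[Admissible routine]
A \emph{routine} is an infinite sequence of epochs, each of which visits every batch once, in any order, with one learning rate. The subscript $[r]$ stands for step $rm$, the first step of epoch $r$. The routine is \emph{$\bar\eta$-admissible} if
\[
0\le\eta_{[r]}\le\bar\eta\quad\text{for all }r,\qquad\text{and}\qquad\sigma\sum_r\eta_{[r]}^2\le\bar\eta.
\]
\end{definition}

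For full-batch descent, and for SGD with realizable labels, $\sigma=0$ and constant learning rates are allowed. For noisy labels one may take, for instance, a small multiple of $(r+1)^{-2/3}$.

\begin{definition}[Bounded flow]
The loss $\cL$ has \emph{bounded flow} if, in the limit system, the gradient flow of $A\mapsto\cL(F(A))$ from $A=0$ satisfies $\sup_{\tau\ge0}\|A(\tau)\|<\infty$.
\end{definition}

\subsection{Main Results}

\begin{proposition}\label{prop:flow}
The loss $\cL$ has bounded flow in each of the following cases.
\begin{enumerate}[label=(\alph*)]
\item $k=1$ or $d=1$.
\item $\cL$ is a least squares loss whose input second moment matrix $\Sigma$ commutes with $F_*^\top F_*$. This includes whitened inputs with any labels.
\item At some time, the flow has a lower loss than every matrix of rank less than $\min(d,k)$.
\end{enumerate}
\end{proposition}

The usual lower bound on the tangent kernel decays exponentially in $\|A\|$, and so only handles small initial losses. The proof in Appendix~\ref{app:long} uses only a fraction of order $(1+\|A\|)^{-2}$ of the layers, those nearest to the input or the output. They give a lower bound that decays slowly enough to confine the flow.

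\begin{theorem}[Convergence at all training times]\label{thm:main}
Suppose that $k=1$, or more generally that $\cL$ has bounded flow. There are $\bar\eta,c,C>0$, depending only on the batch losses, such that whenever $\eps_\delta\le c$, the following holds with probability at least $1-\delta$. For all $\bar\eta$-admissible routines simultaneously,
\[
\sup_{s,t\ge0}\big(|F_t-\rg F_t|+|\sC_{s,t}-\rg\sC_{s,t}|\big)\le C\Big(\sqrt{\frac{\log(1/\delta)}n}+\frac1L\Big).
\]
Moreover, the weights of both systems converge as $t\to\infty$. If $\sum_r\eta_{[r]}=\infty$, both $F_t$ and $\rg F_t$ converge to $F_*$.
\end{theorem}

This is a feature learning regime. In the limit $\bar V$ is a frozen isometry, so the features $\rg X_t(1)\xi$ have moved by at least $|\rg F_t\xi|$, and $F_*$ may be as large as we like. The Gaussian process theorem of \cite{tp6} now extends to the whole trajectory.

\begin{corollary}\label{cor:gp}
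In the setting of Theorem~\ref{thm:main}, fix an admissible routine, an input $\xi$ and a neuron $\alpha$. As $\min(n,L)\to\infty$, the sequence $([x^L_t(\xi)]_\alpha)_{t\ge0}$ converges in law, in the space of convergent sequences with the supremum norm, to the centered Gaussian process with covariance $\xi^\top\rg\sC_{s,t}\xi$.\footnote{The sequence fails to converge in $t$ only on an event of vanishing probability, where we replace it by zero.}
\end{corollary}

Both statements are proved in Appendix~\ref{app:main}.

\subsection{Subtlety: How Large Can the Learning Rate Be?}

Define the tangent kernel $\Theta(A)$, a symmetric operator on $\R^{k\times d}$, by
\[
\Theta(A)g=\int_0^1B(p)^*B(p)\,g\,X(p)^*X(p)\dd p.
\]

\begin{theorem}\label{thm:large}
Consider full-batch descent ($m=1$) with any $d,k$ and any constant learning rate $\eta>0$. Suppose that $\rg A_t$ converges to some $\rg A_\infty$, and that
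\[
\eta\,\lambda_{\max}\big(\rg\Theta(\rg A_\infty)\nabla^2\cL(F_*)\big)<2.
\]
There are $c,C>0$, depending on $\cL$ and $\eta$, such that $\Err_\infty\le C\eps_\delta$ with probability at least $1-\delta$ whenever $\eps_\delta\le c$.
\end{theorem}

The threshold $2$ cannot be raised. In the next example $\rg A_t=0$ for all $t$, and the eigenvalue above equals $e$.

\begin{proposition}\label{prop:unstable}
Let $d=k=m=1$, $\cL(F)=F^2/2$ and $\eta>2/e$. There is $c>0$ such that $\mathbb P(\Err_\infty\ge c)\to1$ as $\min(n,L)\to\infty$.
\end{proposition}

\section{What Does This Imply for Hyperparameter Transfer?}

In the setting of Theorem~\ref{thm:main}, score a trained network by a locally Lipschitz function of $F$, such as a test loss. Consider any collection of admissible routines and stopping steps. The event in the theorem does not depend on the routine, and the limiting predictors are uniformly bounded (Lemma~\ref{lem:sgd}). Hence, with probability at least $1-2\delta$, a choice that is optimal at size $(n,L)$ scores within $C(\eps_\delta(n,L)+\eps_\delta(n',L'))$ of the optimum at size $(n',L')$. This holds however long the runs are.

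The guarantee concerns the admissible range, which need not contain the fastest learning rate. Our constants depend on the losses and on $d,k$, and we have not optimized them. We do not know whether every strongly convex loss with $d,k\ge2$ has bounded flow. Noisy SGD with a constant learning rate is covered only for fixed horizons.

\appendix

\section{Notations and Basic Identities}

The constants $c,C>0$, and those implicit in $O(\cdot)$, may change from line to line. They never depend on $n$, $L$ or $\delta$. In Appendices~\ref{app:long} and~\ref{app:main} they also do not depend on the step or on the admissible routine.

\begin{lemma}\label{lem:calc}
In a $\kappa$-bounded system, $X(p)$, $B(p)$ and $F$ are bounded and Lipschitz on $\{\|A\|\le R\}$, with constants depending only on $\kappa,R,d,k$. For weights $A$ and $A'$,
\begin{equation}\label{eq:diff}
F'-F=\int_0^1B'(p)^*\,(A'-A)(p)\,X(p)\dd p.
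\end{equation}
\end{lemma}

\begin{proof}
Iterating \eqref{eq:passes} gives its unique solution $X(p)=P(p,0)\bar U$, $B(p)=P(1,p)^*\bar V$, where
\begin{equation}\label{eq:dyson}
P(p,q)=\sum_{j\ge0}\int\Phi(p,q_1)A(q_1)\Phi(q_1,q_2)\cdots A(q_j)\Phi(q_j,q)\dd q_1\cdots\mathrm dq_j.
\end{equation}
The variables are ordered, so the $j$-th term has norm at most $\kappa(\kappa R\sqrt{p-q})^j/j!$. Telescoping each term gives $P'(p,q)-P(p,q)=\int P'(p,s)(A'-A)(s)P(s,q)\dd s$. All claims follow.
\end{proof}

Let $\cJ g$ be the weight $p\mapsto B(p)gX(p)^*$. By \eqref{eq:diff}, the differential of $F$ is $\cJ^*$. Thus the gradient of $\cL(F(A))$ is $\cJ\nabla\cL(F)$, which is Lipschitz on bounded sets, and $\Theta=\cJ^*\cJ$. The gradient flow exists for all time, since $\|A(\tau)\|^2$ is at most $\tau$ times the decrease in loss.

\begin{lemma}\label{lem:fock}
The series \eqref{eq:free} converges in norm, and $\|\Phi(p,q)-I\|\le8\sqrt{p-q}$ for $q<p$. In the limit system, $P(p,s)P(s,q)=P(p,q)$ for $q<s<p$.
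\end{lemma}

\begin{proof}
We first recall the proof of Bo\.zejko's inequality $\|Z_j(f)\|\le(j+1)\|f\|_{L^2}$ (see \cite{bs}). Since $c_-(f)^*c_+(f')=0$,
\[
Z(f_1)\cdots Z(f_j)=\sum_{i=0}^jc_+(f_1)\cdots c_+(f_i)\,c_-(f_{i+1})^*\cdots c_-(f_j)^*.
\]
In an orthonormal basis, the linear extension of each summand is $\sum_{\beta,\beta'}f_{\beta\beta'}S_\beta(S'_{\beta'})^*$. Here $(S_\beta)$ and $(S'_{\beta'})$ are two families of isometries, each with mutually orthogonal ranges. So its norm is at most that of the matrix $(f_{\beta\beta'})$, hence at most $\|f\|_{L^2}$.

The $j$-th kernel in \eqref{eq:free} has norm $\sqrt{(p-q)^j/j!}$, and $\sum_{j\ge1}(j+1)/\sqrt{j!}<8$. This gives the bound. Splitting each simplex at $s$ and using $Z_i(f)Z_j(f')=Z_{i+j}(f\otimes f')$ gives $\Phi(p,s)\Phi(s,q)=\Phi(p,q)$. Splitting \eqref{eq:dyson} at $s$ then gives the same identity for $P$.
\end{proof}

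\section{Estimates at Initialization}

Throughout, $L\ge400$ and $n\ge d+k$. Both follow from $\eps_\delta\le c$ for small $c$. The constants in this appendix are absolute.

\subsection{Operator norms}
Bounds of the following type are known (see \cite{mc}). We include a short proof.

\begin{lemma}\label{lem:norm}
There is $\kappa\ge9$ such that the event $\cE$ that the finite system is $\kappa$-bounded has probability at least $1-Ce^{-n}$.
\end{lemma}

\begin{proof}
The bounds on $\bar U,\bar V$ are the standard ones for Gaussian matrices \cite[Section 4.4]{versh}. Split the layers into at most $800$ consecutive groups of at most $L/400$ layers. In one group, let $\Pi_i$ be the product of the first $i$ factors $I+W_0^l/\sqrt L$, stopped when $\|\Pi_i-I\|$ first exceeds $1/2$.

For unit vectors $a,b$, the martingale $a^\top(\Pi_i-I)b$ has conditionally Gaussian increments of variance at most $9/(4nL)$. Its final value therefore exceeds $1/4$ with probability at most $e^{-50n/9}$. The norm of a matrix is at most twice the maximum of its bilinear form on a $1/4$-net of the sphere, and there is such a net with at most $9^n$ points. So stopping occurs with probability at most $81^ne^{-50n/9}\le e^{-n}$.

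If no group stops, each nonzero $\Phi(p,q)$ is a product of at most $800$ operators $\Pi_i\Pi_{i'}^{-1}$, each of norm at most $3$.
\end{proof}

We fix this $\kappa$ for the rest of the paper.

\subsection{Words of arbitrary length}
A \emph{word} of length $J\ge1$ is a scalar
\[
M=a^*\Phi_1\cdots\Phi_Jb,
\]
where $a,b$ are columns of $\bar U$ or $\bar V$, and each $\Phi_i$ is $\Phi(p_i,q_i)$ or its adjoint, with $q_i<p_i$. We write $M$ for its value in the finite system and $\rg M$ for its value in the limit. The word is \emph{separated} if $l(q_i)<l(p_i)$ for all $i$. Otherwise $M=0$.

\begin{lemma}\label{lem:word}
The limit $M^L=\lim_{n\to\infty}\E M$ exists. Both $M^L$ and $\rg M$ vanish if $a,b$ are different columns. Moreover:
\begin{enumerate}[label=(\roman*)]
\item $\|\one_\cE(M-M^L)\|_{L^\nu}\le C^J\sqrt{\nu/n}$ for every even $\nu\ge2$;
\item $|\rg M-M^L|\le C^J/L$ if the word is separated.
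\end{enumerate}
\end{lemma}

As in the polynomial method of \cite{cgtv}, we view Gaussian moments as polynomials in $1/n$. Here their coefficients are nonnegative, so a crude bound at one width controls every larger width.

\begin{proof}
\emph{Step 1: monotonicity in the width.} Expand each $\Phi_i$ into monomials in the matrices $W_0^l$ or their transposes. The coefficients are nonnegative and do not depend on $n$. In a product of copies of $M$, write out the matrix indices. Each copy becomes a path, with indices as vertices, matrix entries as edges, and the entries of $a,b$ at its ends. All these entries have variance $1/n$. Wick's formula sums over pairings of entries of the same matrix or column, and each pairing glues the paths into a graph.

A connected component made of $s$ copies, with $N$ edges after gluing, has at most $N+1$ vertices. Its variances contribute $n^{-N-s}$, and each vertex contributes $n$. So it contributes $n^{-h}$ for an integer $h\ge s-1$.

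Call a copy \emph{trivial} if it forms a component by itself with $h=0$. The total weight of the ways in which one copy can be trivial is $\lim_n\E M=M^L$. By inclusion--exclusion, $\E(M-M^L)^\nu$ is the sum over the pairings of $\nu$ copies in which no copy is trivial. In such a pairing every component has $h\ge s/2$. Hence
\[
\E(M-M^L)^\nu=\sum_{h\ge\nu/2}c_hn^{-h},
\]
a finite sum with $c_h\ge0$ independent of $n$. Therefore $n^{\nu/2}\E(M-M^L)^\nu$ is nonincreasing in $n\ge1$. Likewise $0\le M^L\le\E M$ at every width.

\emph{Step 2: a bound at one width.} Let $v$ be a unit vector and $G$ a standard Gaussian vector in $\R^n$. Then $|v+W_0^lv/\sqrt L|^2$ has the law of $1+2G_1/\sqrt{nL}+|G|^2/(nL)$. Using $1+x\le e^x$,
\[
\E|v+W_0^lv/\sqrt L|^n\le\E e^{\sqrt{n/L}\,G_1+|G|^2/(2L)}
=(1-1/L)^{-n/2}e^{n/(2L-2)}\le e^{2n/L}.
\]
By independence of the layers, $\E|\Phi(p,q)v|^n\le e^{2n}$. A $1/2$-net with at most $5^n$ points gives $\E\|\Phi(p,q)\|^n\le(10e^2)^n$. Also $\E|a|^n\le3^{n/2}$. At the width $n_0=(J+2)\nu$, H\"older's inequality now gives
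\[
M^L\le\|M\|_{L^\nu}\le(10e^2)^{J+2}.
\]
For $n\ge n_0$, Step 1 yields $\|M-M^L\|_{L^\nu}\le2(10e^2)^{J+2}\sqrt{n_0/n}$. For $n<n_0$, use $|M|\le\kappa^{J+2}$ on $\cE$ and $1\le\sqrt{n_0/n}$. This proves (i).

\emph{Step 3: the limits as volumes.} If $a,b$ are different columns, then $\E M=0$, and $\rg M=0$ because $\Phi$ does not act on $\R^d\oplus\R^k$. Let $a=b$. Take the part of degree $j_i$ in each $\Phi_i$, with $\sum_ij_i=2N$. Odd total degrees contribute nothing.

A trivial copy is a closed walk on a tree that crosses each edge once in each direction. As in Wigner's moment method, these walks correspond to the noncrossing pairings $\pi$ of the $2N$ letters that match each $W_0^l$ with a $W_0^{l\top}$. In the limit system we use the free Wick formula \cite{ns}: for a product $\mathcal Z$ of operators $Z(f)$ and $Z(f)^*$, the scalar $a^*\mathcal Za$ is the sum, over noncrossing pairings that match starred with unstarred letters, of the products of $\langle f,f'\rangle$ over the pairs.

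Give each pair of $\pi$ a variable in $[0,1]$. Each variable belongs to two different factors $\Phi_i$. When every variable appears in exactly two of the functions $f_i$, the generalized Cauchy--Schwarz inequality \cite{finner} states that
\begin{equation}\label{eq:finner}
\int\prod_i|f_i|\le\prod_i\|f_i\|_{L^2}.
\end{equation}
In particular, the free Wick formula extends by continuity to $L^2$ kernels.

Let $D_\pi\subset[0,1]^N$ be the set where, for each $i$, the variables of $\Phi_i$ lie in $(q_i,p_i)$ in the prescribed order. Let $D^L_\pi\subset D_\pi$ be the subset where, for each $i$, these variables and $p_i,q_i$ have distinct values of $l(\cdot)$. Its volume is $L^{-N}$ times the number of allowed assignments of layers to pairs. Therefore
\[
\rg M=\sum_{j_1,\dots,j_J}\sum_\pi\operatorname{vol}D_\pi,\qquad
M^L=\sum_{j_1,\dots,j_J}\sum_\pi\operatorname{vol}D^L_\pi.
\]

\emph{Step 4: the depth error.} Let the word be separated. At a point of $D_\pi\setminus D_\pi^L$, some variable is within $1/L$ of another variable or of an endpoint. There are at most $N(N+2J)$ such choices. For each, remove that variable from the ordering constraints and integrate it first, which gives at most $2/L$. Two of the degrees $j_i$ have dropped by one, so \eqref{eq:finner} bounds the remaining integral by $N\prod_i(j_i!)^{-1/2}$. There are at most $4^N$ pairings $\pi$, and $N^2(N+2J)\le3J4^N$. Thus
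\[
0\le\rg M-M^L\le\frac{6J}L\Big(\sum_{j\ge0}\frac{4^j}{\sqrt{j!}}\Big)^J.\qedhere
\]
\end{proof}

\section{A Common State Space for All Widths and Depths}\label{app:common}

\subsection{The Gram kernel}
Training produces combinations of vectors that have been propagated alternately up and down the untrained network. We index these vectors by finite strings $(q_1,\dots,q_j,i)$, $j\ge0$, defined recursively by
\[
\Omega^x=[d]\sqcup\big((0,1)\times\Omega^b\big),\qquad
\Omega^b=[k]\sqcup\big((0,1)\times\Omega^x\big).
\]
On strings with $j$ depth variables, use $\varrho^j$ times the product of Lebesgue and counting measure. The absolute constant $\varrho\in(0,1/2]$ is fixed in Lemma~\ref{lem:zeta}. Both spaces have finite measure. In any $\kappa$-bounded system, define
\begin{align*}
y^x(p,i)&=\Phi(p,0)\bar U\be_i,& y^x(p,(q,\omega))&=\kappa^{-1}\Phi(p,q)\,y^b(q,\omega),\\
y^b(p,i)&=\Phi(1,p)^*\bar V\be_i,& y^b(p,(q,\omega))&=\kappa^{-1}\Phi(q,p)^*\,y^x(q,\omega).
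\end{align*}
These vectors have norm at most $\kappa^2$. Put $Y^x(p)z=\int y^x(p,\omega)z(\omega)\dd\omega$ and $Q^x(p)=Y^x(p)^*Y^x(p)$, and likewise for $b$. We identify integral operators with their kernels, so that $Q^x(p;\omega,\omega')=\langle y^x(p,\omega),y^x(p,\omega')\rangle$.

The \emph{Gram kernel} of the system is $Q=(Q^x,Q^b,Q^x(1))$. Its norm $\|Q\|_1$ is the sum of the three $L^1$ norms, the first two of which include integration over $p$. The discrepancy between the finite system and the limit is
\[
\zeta=|F_0|+\|Q-\rg Q\|_1.
\]
It depends only on the initialization.

\begin{lemma}\label{lem:zeta}
For a suitable $\varrho$, there are $c,C$ depending only on $d,k$ with the following property. If $\eps_\delta\le c$, then with probability at least $1-\delta$ the event $\cE$ holds and $\zeta\le C\eps_\delta$.
\end{lemma}

\begin{proof}
Fix $p$, and consider strings with $j$ and $j'$ depth variables. If some propagator has its endpoints in the wrong order, the corresponding entry of $Q$ vanishes in both systems. Otherwise it is $\kappa^{-j-j'}$ times a word of length $J=j+j'+2$.

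This word fails to be separated only if some depth variable has the same $l(\cdot)$ as its predecessor in the string, or as $p$ if it comes first. Those strings have Lebesgue measure at most $J/L$, and on them $|M-\rg M|\le9^J$. Elsewhere Lemma~\ref{lem:word} applies. It also applies to the entries of $F_0$. By Minkowski's inequality, for an absolute $C_0\ge1$,
\[
\|\one_\cE\zeta\|_{L^\nu}\le C\sum_{j,j'\ge0}(\varrho C_0)^{j+j'}\Big(\sqrt{\frac\nu n}+\frac1L\Big).
\]
Take $\varrho=1/(2C_0)$, and let $\nu$ be the least even integer with $e^{-\nu}\le\delta/2$. Markov's inequality gives $\mathbb P(\cE\cap\{\zeta>C\eps_\delta\})\le\delta/2$. For small $c$, Lemma~\ref{lem:norm} gives $\mathbb P(\cE^c)\le\delta/2$.
\end{proof}

\subsection{Training in coordinates}
Given a bounded kernel $\ba$ on $\Omega^b\times\Omega^x$, set $A(p)=Y^b(p)\,\ba\,Y^x(p)^*$. Then $\|A\|\le\kappa^4\|\ba\|_1$. For a function $z$ on $\Omega^x$, let $\sT z$ vanish on $[d]$ and satisfy
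\[
(\sT z)(q,\cdot)=(\kappa/\varrho)\,\ba\,Q^x(q)z.
\]
By the definition of $y^x$,
\[
Y^x(p)\sT z=\int_0^1\Phi(p,q)A(q)Y^x(q)z\dd q.
\]
The kernel of $\sT$ is bounded. Its entry at $((q,\omega),(q',\omega'))$ vanishes unless $q'<q$. So the $j-1$ intermediate strings in $\sT^j$ have ordered first coordinates, and the kernel of $\sT^j$ is bounded by $(C\|\ba\|_\infty)^j/(j-1)!$. Hence $(I-\sT)^{-1}=I+\sS$, where $\sS=\sum_{j\ge1}\sT^j$ has a bounded kernel.

Let $\iota$ extend a vector in $\R^d$ by zero to a function on $\Omega^x$, and put $\bx=(I+\sS)\iota$. We regard $\bx$ as a function on $\Omega^x$ whose values are row vectors. Then $Y^x(p)\bx$ solves \eqref{eq:passes}, so $X(p)=Y^x(p)\bx$. The same construction with $\ba^*$ and $Q^b$ gives $\bb$ with $B(p)=Y^b(p)\bb$. By \eqref{eq:sgd} and \eqref{eq:diff}, training is the recursion
\begin{equation}\label{eq:coord}
\begin{gathered}
\ba_0=0,\qquad \ba_{t+1}=\ba_t-\bb_tg_t\bx_t^*,\qquad F_{t+1}=F_t-K_tg_t,\\
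K_tg=\int_0^1\big(\bb_{t+1}^*Q^b(p)\bb_t\big)\,g\,\big(\bx_t^*Q^x(p)\bx_t\big)\dd p,
\qquad \sC_{s,t}=\bx_s^*Q^x(1)\bx_t.
\end{gathered}
\end{equation}
Replacing $\bb_{t+1}$ by $\bb_t$ in $K_t$ gives $\Theta(A_t)$. The width, the depth and the initial weights enter only through $F_0$ and $Q$.

\begin{definition}
A function of $(\ba,F,Q)$, with values in matrices or in bounded functions on a finite measure space, is \emph{regular} if the following holds for each $R$. Over $\|\ba\|_\infty,|F|\le R$ and Gram kernels of $\kappa$-bounded systems, it is bounded in the supremum norm and Lipschitz from $L^1$ to $L^1$. The bounds must be uniform over bounded learning rates.
\end{definition}

Regularity is preserved by sums, pointwise products, integration over some variables, and composition. Thus the kernel of $\sT$ is regular. So is that of $\sS$, by the bound above and the resolvent identity
\begin{equation}\label{eq:resolvent}
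\sS'-\sS=(I+\sS')(\sT'-\sT)(I+\sS).
\end{equation}
It follows that $\bx$, $\bb$, $\Theta$ and one step of \eqref{eq:coord} are regular.

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
For $s,t\le T$, the quantities $\ba_t$, $F_t$ and $\sC_{s,t}$ are regular functions of the initial state. On $\cE$, the initial states $(0,F_0,Q)$ and $(0,0,\rg Q)$ are bounded and at distance $\zeta$. So $\Err_T\le C\zeta$, and Lemma~\ref{lem:zeta} concludes.
\end{proof}

\section{Long-Time Behavior of the Limit}\label{app:long}

In this appendix we work in the limit system and omit the rings. Put $v(A)=\sqrt{\cL(F(A))-\cL(F_*)}$. Strong convexity gives $|\nabla\cL(F)|\ge\sqrt{2\mu}\,v$. On bounded sets, $v$, $|F-F_*|$ and $|\nabla\cL(F)|$ are comparable, and so $v$ is Lipschitz.

\subsection{Lower bounds on the tangent kernel}

\begin{lemma}\label{lem:kernel}
Let $s_{\min}(F)$ be the $\min(d,k)$-th singular value of $F$. For each $R$ there is $\theta(R)>0$ such that $\|A\|\le R$ implies
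\[
\lambda_{\min}(\Theta(A))\ge\max\Big\{\theta(R),\ \Big(\frac{s_{\min}(F)}{600(1+R)}\Big)^2\Big\}.
\]
\end{lemma}

\begin{proof}
Let $h=(200(1+R))^{-2}$. For $0<p-q\le h$, Lemma~\ref{lem:fock} and \eqref{eq:dyson} give
\[
\|P(p,q)-I\|\le8\sqrt h+9\big(e^{9R\sqrt h}-1\big)\le\tfrac12.
\]
Every $P(p,q)$ with $q<p$ is a product of at most $\lceil1/h\rceil$ such operators. So the singular values of $X(p)$ and $B(p)$ are at least $2^{-\lceil1/h\rceil}$. Since $\langle g,\Theta g\rangle=\int\|B(p)gX(p)^*\|_{\rm HS}^2\dd p$, this gives the first bound.

For the second, suppose $k\le d$, and let $0<p\le h$. The singular values of $X(p)$ lie in $[1/2,3/2]$. Lemma~\ref{lem:fock} also gives $F=B(p)^*X(p)$. Hence for $z\in\R^k$,
\[
\|B(p)z\|\ge\tfrac23|X(p)^*B(p)z|=\tfrac23|F^\top z|\ge\tfrac23s_{\min}(F)|z|.
\]
Thus $\|B(p)gX(p)^*\|_{\rm HS}\ge s_{\min}(F)|g|/3$. Square and integrate over $p\le h$. If $d\le k$, use $p\ge1-h$ and exchange $X$ and $B$.
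\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:flow}]
(c) After the given time $\tau_0$, the predictor stays in a compact sublevel set of $\cL$ that contains no rank-deficient matrix. So $s_{\min}(F)$ is bounded below. By Lemma~\ref{lem:kernel}, $\|\dot A\|=\|\cJ\nabla\cL\|\ge2cv/(1+\|A\|)$ for some $c>0$. The flow is stationary if $v=0$, and otherwise, for almost every $\tau\ge\tau_0$,
\[
-\dot v=\frac{\|\dot A\|^2}{2v}\ge\frac{c\,\|\dot A\|}{1+\|A\|}\ge c\,\frac{\mathrm d}{\mathrm d\tau}\log(1+\|A\|).
\]
Therefore $1+\|A(\tau)\|\le(1+\|A(\tau_0)\|)\,e^{v(A(\tau_0))/c}$. As in Hadamard's global inverse function theorem, what matters is that $\int^\infty\mathrm dR/(1+R)$ diverges.

(a) If $F_*=0$, the flow is stationary. Otherwise $\nabla\cL(0)\ne0$ and $\Theta(0)\succ0$, so the loss immediately falls below $\cL(0)$. The only rank-deficient matrix is $0$, so (c) applies.

(b) Up to an additive constant and a positive factor, $\cL(F)=\frac12\operatorname{tr}((F-F_*)\Sigma(F-F_*)^\top)$. Choose orthonormal bases $(\be_i)$ of $\R^d$ and $(\be'_i)$ of $\R^k$ in which $\Sigma$ and $F_*$ are diagonal. For $i\le\min(d,k)$, the subspaces $\bigoplus_j\mathcal K^{\otimes j}\otimes\operatorname{span}(\be_i,\be_i')$ are orthogonal and invariant under $\Phi$ and $\Phi^*$. Each is a copy of the limit system with $d=k=1$.

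Run the scalar flow for the $i$-th diagonal entry in the $i$-th subspace, and put $A=0$ on the complement. Then $F$ and $\nabla\cL(F)$ are diagonal, so this direct sum solves the full flow equation. By uniqueness it is the flow, and each summand is bounded by (a).
\end{proof}

\subsection{From gradient flow to SGD}
The following notation applies to any $\kappa$-bounded system. In epoch $r$, write $\eta=\eta_{[r]}$ and
\[
w_r=\eta|F_{[r]}-F_*|+\sigma\eta^2,\qquad \gamma_r=\eta\big(|F_{[r]}-F_*|+\sigma\big).
\]
Suppose that $\|A_{[r]}\|$ and $\eta$ are bounded. Lemma~\ref{lem:calc} and induction over the $m$ steps show that, throughout the epoch, $g_t=O(\gamma_r)$ and $A_t,X_t,B_t,F_t$ are within $O(\gamma_r)$ of their values at step $[r]$. Also $\gamma_r^2\le C\eta\gamma_r\le Cw_r$. Consequently,
\begin{equation}\label{eq:epoch}
\begin{aligned}
\textstyle\sum_{t\text{ in epoch }r}g_t&=\eta\nabla\cL(F_{[r]})+O(\eta\gamma_r)=O(w_r),\\
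A_{[r+1]}-A_{[r]}&=-\eta\,\cJ_{[r]}\nabla\cL(F_{[r]})+O(\eta\gamma_r)=O(w_r).
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:sgd}
If $\cL$ has bounded flow, there are $\bar\eta\in(0,1]$ and $R$ such that the limit system satisfies $\sup_r\|A_{[r]}\|\le R$ and $\sum_rw_r\le R$ for every $\bar\eta$-admissible routine.
\end{lemma}

\begin{proof}
Let $R_0$ bound the flow. On the ball of radius $R_0+3$, the gradient $G=\cJ\nabla\cL$ satisfies $cv\le\|G\|\le Cv$, by Lemma~\ref{lem:kernel}. In particular $v$ decays exponentially along the flow. For small $\eta$ we also have $v(A-\eta G)^2\le v(A)^2-\eta\|G\|^2/2$.

Write $v_r=v(A_{[r]})$. Since $v$ is Lipschitz, \eqref{eq:epoch} gives $v_{r+1}\le(1-c\eta)v_r+C\sigma\eta^2$ whenever $A_{[r]}$ is in the ball and $\bar\eta$ is small. Hence, for constants $C_1,C_2$,
\begin{equation}\label{eq:length}
\|A_{[r+1]}-A_{[r]}\|+w_r\le C_1(v_r-v_{r+1})+C_2\sigma\eta_{[r]}^2.
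\end{equation}

Choose $\bar\tau$ so that $C_1v\le1/2$ along the flow from time $\bar\tau$ on. Put $\tau_r=\sum_{r'<r}\eta_{[r']}$. By \eqref{eq:epoch}, the epochs form an Euler scheme for the flow with local error $O(\eta^2)$. Gr\"onwall's inequality gives $\|A_{[r]}-A(\tau_r)\|\le C(\bar\tau)\bar\eta$ while $\tau_r\le\bar\tau+1$.

Take $\bar\eta$ small. Then $\|A_{[r]}\|\le R_0+1$ up to and including the first $r_1$ with $\tau_{r_1}\ge\bar\tau$, and $C_1v_{r_1}\le1$. If there is no such $r_1$, the iterates never leave the ball. Otherwise, summing \eqref{eq:length} from $r_1$ shows by induction that all later iterates are within $1+C_2\bar\eta\le2$ of $A_{[r_1]}$, so again they stay in the ball. Summing \eqref{eq:length} from $0$ now bounds $\sum_rw_r$.
\end{proof}

\section{Stability at All Training Times}\label{app:main}

\subsection{Two estimates over an epoch}
Regularity gives uniform constants only while $\|\ba\|_\infty$ is bounded. We first deduce this bound from bounds on the actual weights.

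\begin{lemma}\label{lem:sup}
In a $\kappa$-bounded system, suppose that $\eta_{[r]}\le R$ and $\|A_{[r]}\|\le R$ for all $r<r_0$, and that $\sum_{r<r_0}w_r\le R$. Then $\|\ba_{[r_0]}\|_\infty\le C$, where $C$ depends only on $R$ and the batch losses.
\end{lemma}

\begin{proof}
Define the $\cH$-valued functions $u_t(q,\omega)=Y^x(q)\ba_t(\omega,\cdot)$ and $u'_t(q,\omega')=Y^b(q)\ba_t(\cdot,\omega')$. From $\bx=\iota+\sT\bx$ and \eqref{eq:coord},
\begin{align*}
\bx_t(q,\omega)&=\tfrac\kappa\varrho\,u_t(q,\omega)^*X_t(q),&
u_{t+1}(q,\omega)&=u_t(q,\omega)-X_t(q)g_t^\top\bb_t(\omega)^\top,\\
\bb_t(q,\omega')&=\tfrac\kappa\varrho\,u'_t(q,\omega')^*B_t(q),&
u'_{t+1}(q,\omega')&=u'_t(q,\omega')-B_t(q)g_t\bx_t(\omega')^\top.
\end{align*}
On $[d]$ and $[k]$, the values of $\bx_t$ and $\bb_t$ are fixed. Given the bounded quantities $X_t,B_t,g_t$, this recursion is affine.

Let $N_r=1+\|u_{[r]}\|_\infty+\|u'_{[r]}\|_\infty$. By induction over the steps of epoch $r$, the functions $u_t,u'_t,\bx_t,\bb_t$ are $O(N_r)$, and are within $O(\gamma_rN_r)$ of their values at step $[r]$. Sum the updates over the epoch, freezing every factor except $g_t$ at step $[r]$. By \eqref{eq:epoch} and $\gamma_r^2\le Cw_r$,
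\[
N_{r+1}\le(1+Cw_r)N_r,\qquad\|\ba_{[r+1]}-\ba_{[r]}\|_\infty\le Cw_rN_r^2.
\]
Since $N_0=1$, we get $N_r\le e^{CR}$ for $r\le r_0$, and the claim follows.
\end{proof}

Next we need a form of \eqref{eq:epoch} that can be compared between two systems. Let $(\ba,F)$ be the state at the start of an epoch. Let $\cM$ be the class of finite sums of terms, each a regular function of $(\ba,F,Q)$ times an entry of some $\nabla\ell^i(F)$. This class is closed under integration and under multiplication by regular functions.

\begin{lemma}\label{lem:expand}
The state at the end of the epoch is
\[
\big(\ba-\eta\,\bb\nabla\cL(F)\bx^*+\eta^2\rho_1,\quad F-\eta\,\Theta\nabla\cL(F)+\eta^2\rho_2\big)
\]
with $\rho_1,\rho_2\in\cM$, uniformly in $\eta\le1$ and in the order of the batches.
\end{lemma}

\begin{proof}
We claim that at each step $t$ of the epoch, the differences
\[
\ba_t-\ba,\quad F_t-F,\quad\bx_t-\bx,\quad\bb_t-\bb,\quad\nabla\ell^i(F_t)-\nabla\ell^i(F)
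\]
lie in $\eta\cM$. They vanish at the first step. If the claim holds at $t$, then $g_t\in\eta\cM$, and \eqref{eq:coord} gives the first two at $t+1$. By \eqref{eq:resolvent}, $\bx_{t+1}-\bx=(I+\sS_{t+1})(\sT_{t+1}-\sT)\bx$, and $\sT$ is linear in $\ba$. This gives the third, and the fourth is symmetric. The last is an averaged Hessian applied to $F_{t+1}-F$. That Hessian is regular because $\nabla^2\ell^i$ is locally Lipschitz.

Now replace each factor in the updates \eqref{eq:coord} by its value at the start of the epoch. Each replacement costs an element of $\eta^2\cM$. The gradients of the $m$ batches add up to $\nabla\cL(F)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
If $k=1$, the flow is bounded by Proposition~\ref{prop:flow}. Work on the event of Lemma~\ref{lem:zeta}. The rest of the argument is deterministic. By Lemmas~\ref{lem:sgd}, \ref{lem:sup} and \ref{lem:kernel}, the limit satisfies, for some $\theta>0$,
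\[
\|\rg\ba_{[r]}\|_\infty\le C,\qquad\sum_r\rg w_r\le C,\qquad\theta I\preceq\rg\Theta_{[r]}\preceq CI.
\]
Put
\[
z_r=F_{[r]}-\rg F_{[r]},\qquad D_r=\|\ba_{[r]}-\rg\ba_{[r]}\|_1,\qquad\Delta_r=\zeta+D_r+|z_r|,
\]
and let $|z|_r=|\rg\Theta_{[r]}^{-1/2}z|$. These norms are uniformly equivalent to $|\cdot|$. We control
\[
E_r=\zeta+D_r+\Lambda|z_r|_r+\sum_{r'<r}\eta_{[r']}|z_{r'}|.
\]
The constant $\Lambda$ is chosen below, large enough in particular that $E_r\ge\Delta_r$. Assume inductively that $E_{r'}\le c_1$ for all $r'\le r$, where $c_1\le1$ is also chosen below.

\paragraph{The finite state is bounded.} For $r'\le r$ we have $\|A_{[r']}\|\le\kappa^4(\|\rg\ba_{[r']}\|_1+1)$. Also $\sum_{r'<r}w_{r'}\le\sum_{r'}\rg w_{r'}+1$. By Lemma~\ref{lem:sup}, $\|\ba_{[r]}\|_\infty\le C$. Thus each regular function differs between the two systems at step $[r]$ by $O(\Delta_r)$ in $L^1$. The constants here do not depend on $r$, $c_1$ or $\Lambda$.

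\paragraph{One epoch.} Write $\eta=\eta_{[r]}$. An element of $\cM$ differs between the systems by at most $C|z_r|+C(\sigma+|\rg F_{[r]}-F_*|)\Delta_r$. Moreover,
\[
\Theta_{[r]}\nabla\cL(F_{[r]})-\rg\Theta_{[r]}\nabla\cL(\rg F_{[r]})
=\rg\Theta_{[r]}H_rz_r+(\Theta_{[r]}-\rg\Theta_{[r]})\nabla\cL(F_{[r]}),
\]
where the averaged Hessian $H_r$ satisfies $\mu I\preceq H_r\preceq CI$. Lemma~\ref{lem:expand} therefore gives
\begin{align}
D_{r+1}&\le D_r+C_3\eta|z_r|+C\rg w_r\Delta_r,\label{eq:D}\\
z_{r+1}&=(I-\eta\rg\Theta_{[r]}H_r)z_r+O\big((\eta+\Delta_r)\eta|z_r|+\rg w_r\Delta_r\big).\label{eq:z}
\end{align}

\paragraph{Contraction.} The operator norm of $I-\eta\rg\Theta_{[r]}H_r$ for $|\cdot|_r$ is the spectral norm of the symmetric operator $I-\eta\rg\Theta_{[r]}^{1/2}H_r\rg\Theta_{[r]}^{1/2}$. For small $\bar\eta$ this is at most $1-\eta\mu\theta$. By \eqref{eq:epoch}, $\|\rg\Theta_{[r+1]}-\rg\Theta_{[r]}\|\le C\rg w_r$. So changing the norm to $|\cdot|_{r+1}$ costs at most $C\rg w_r|z_{r+1}|\le C\rg w_r\Delta_r$. Choose $\bar\eta$ and $c_1$ small enough to absorb the first error term in \eqref{eq:z}. Then, for some $c_2>0$,
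\begin{equation}\label{eq:contract}
|z_{r+1}|_{r+1}\le|z_r|_r-c_2\eta|z_r|+C\rg w_r\Delta_r.
\end{equation}

\paragraph{Conclusion.} Take $\Lambda\ge(C_3+1)/c_2$. Adding \eqref{eq:D} to $\Lambda$ times \eqref{eq:contract} gives
\[
E_{r+1}\le(1+C\rg w_r)E_r.
\]
Since $E_0\le C\zeta$ and $\sum_r\rg w_r\le C$, we obtain $E_{r+1}\le C\zeta$, with $C$ independent of $r$. This is at most $c_1$ once $\eps_\delta$ is small, which closes the induction.

Within an epoch, $F_t$ and $\bx_t$ are regular functions of the state at its start. So for every $t$, the functions $\bx_t$ and $\rg\bx_t$ are uniformly bounded, and $|F_t-\rg F_t|+\|\bx_t-\rg\bx_t\|_1\le C\zeta$. The formula for $\sC_{s,t}$ in \eqref{eq:coord} yields $\Err_\infty\le C\zeta\le C\eps_\delta$.

The bound on $E_r$ also gives
\begin{equation}\label{eq:tails}
\sum_r|w_r-\rg w_r|\le\sum_r\eta_{[r]}|z_r|\le C\zeta.
\end{equation}
Hence $\sum_rw_r<\infty$ in both systems. By \eqref{eq:epoch} and $\gamma_r^2\le Cw_r$, the weights converge, and so does $F_t$. If $\sum_r\eta_{[r]}=\infty$, summability of $\eta_{[r]}|F_{[r]}-F_*|$ forces the limit to be $F_*$.\qed

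\subsection{Proof of Corollary~\ref{cor:gp}}
For an orthogonal matrix $O$, the map $(U,V,W^l)\mapsto(OU,OV,OW^lO^\top)$ preserves the initial law, commutes with training, and sends $x_t^L$ to $Ox^L_t$. Taking $O$ Haar distributed shows that the sequence in the corollary has the law of $(\sqrt n/|G|)(\mathcal G_t)_{t\ge0}$. Here $G$ is an independent standard Gaussian vector in $\R^n$, and $\mathcal G_t=\langle G,X_t(1)\xi\rangle$. The prefactor tends to $1$ in probability.

Let $\delta\to0$ slowly enough that $\eps_\delta\to0$. Given the network, $\mathcal G$ is Gaussian with covariance $\xi^\top\sC_{s,t}\xi$. So its finite-dimensional laws converge, by Theorem~\ref{thm:main}. On the event of that theorem, $X_t(1)$ moves by $O(w_r)$ between the starts of epochs $r$ and $r+1$, and by $O(\sqrt{w_r})$ within epoch $r$. Bound the former increments by their sum and the latter by their $\ell^2$ norm. This gives
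\[
\E_G\sup_{t\ge rm}|\mathcal G_t-\mathcal G_{[r]}|\le C\sum_{r'\ge r}w_{r'}+C\Big(\sum_{r'\ge r}w_{r'}\Big)^{1/2}.
\]
The limiting Gaussian process satisfies the same bound with $\rg w$, so its paths converge almost surely. By \eqref{eq:tails}, the right side vanishes as $\min(n,L)\to\infty$ and then $r\to\infty$. Thus both sequences are approximated in the supremum norm by their versions stopped at step $[r]$, and these converge in law.\qed

\subsection{Proof of Theorem~\ref{thm:large}}
Here each epoch is one step, and $\sigma=0$. Since $\rg A_t$ converges, its gradient tends to zero, and Lemma~\ref{lem:kernel} gives $\rg F_t\to F_*$. Also $\rg K_t\to\Theta_\infty:=\rg\Theta(\rg A_\infty)$. By hypothesis, $I-\eta\Theta_\infty\nabla^2\cL(F_*)$ is a strict contraction for the norm $|z|_*=|\Theta_\infty^{-1/2}z|$. So $\rg F_t-F_*$ eventually decays geometrically, and $\sum_t\rg w_t<\infty$. Lemma~\ref{lem:sup} bounds $\|\rg\ba_t\|_\infty$.

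Run the induction from the proof of Theorem~\ref{thm:main}, with $|\cdot|_*$ in place of $|\cdot|_r$. Subtracting the two copies of \eqref{eq:coord} gives \eqref{eq:D} directly, together with
\[
z_{t+1}=(I-\eta\rg K_tH_t)z_t+O\big(\Delta_t|z_t|+\rg w_t\Delta_t\big).
\]
For $t$ beyond some fixed $t_0$, and for small $c_1$, the operator $\rg K_tH_t$ is close enough to $\Theta_\infty\nabla^2\cL(F_*)$ that \eqref{eq:contract} holds. The proof of Theorem~\ref{thm:finite} gives $E_t\le C\zeta$ for $t\le t_0$. Start the induction at $t_0$ and conclude as before.\qed

\section{Lower Bounds}\label{app:lower}

Here $d=k=1$. At initialization,
\[
\E|X_0(p)|^2=(1+1/L)^{l(p)-1},\qquad\E|B_0(p)|^2=(1+1/L)^{L-l(p)}
\]
at every width. These are therefore the values $M^L$ of the corresponding words. Letting $L\to\infty$ in Lemma~\ref{lem:word}(ii) gives $\rg\Theta(0)=\int_0^1e^pe^{1-p}\dd p=e$.

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
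Given $X_0(1)$, the output $F_0$ is centered Gaussian with variance $|X_0(1)|^2/n$; this source of the width error is also noted in \cite{zh}. By Lemmas~\ref{lem:norm} and~\ref{lem:word}, $|X_0(1)|\ge1$ with probability tending to one. So $|F_0|\ge0.1/\sqrt n$ with probability at least $3/4$.

Put $\beta=\eta_0y$. Then $g_0=-\beta+\eta_0F_0$. By Lemma~\ref{lem:calc}, on $\cE$ the value $F_1$ is within $C|F_0|$ of the predictor for the weights $A(q)=\beta B_0(q)X_0(q)^*$. Expand that predictor by \eqref{eq:dyson}. Its $j$-th term is $\beta^j$ times an integral, over a simplex of volume $1/j!$, of a product of $j+1$ words of length at most $3$.

For $j=1$ the product is $|B_0(q)|^2|X_0(q)|^2$. For $j\ne1$ it contains a word that joins $\bar U$ to $\bar V$, for which $M^L=\rg M=0$. Hence $\rg F_1=\beta e$. On $\cE$ every factor is at most $\kappa^5$, so summing over $j$ with Lemma~\ref{lem:word}(i) gives
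\[
\big\|\one_\cE\big(F_1-\beta(1+1/L)^{L-1}\big)\big\|_{L^2}\le C/\sqrt n.
\]
Now $e-(1+1/L)^{L-1}\ge e/(L+1)\ge1/L$. By Chebyshev's inequality, for some $C'$ we have $|F_1-\rg F_1|\ge|\beta|/L-C'/\sqrt n$ with probability at least $3/4$. Use this bound if $|\beta|/L\ge2C'/\sqrt n$, and the bound on $|F_0|$ otherwise.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:unstable}]
The limit stays at $\rg F_t=0$, while $F_{t+1}=(1-\eta K_t)F_t$. Fix $\beta$ with $1<\beta<\eta e-1$, and work on $\cE$. By regularity, $|\Theta(0)-e|\le C\zeta$.

Let $S_t=\sum_{s\le t}|F_s|$. If $S_t\le c_0$ for a small constant $c_0$, then Lemma~\ref{lem:calc} and induction give $\|A_s\|\le Cc_0$ for all $s\le t+1$. Hence $|K_t-e|\le C(\zeta+c_0)$. For small enough $c_0$ and $\zeta$, it follows that $|F_{t+1}|\ge\beta|F_t|$ as long as $S_t\le c_0$.

Almost surely $F_0\ne0$, so there is a first $t$ with $S_t>c_0$. The geometric growth up to that step gives $|F_t|\ge(1-1/\beta)S_t>(1-1/\beta)c_0$. By Lemma~\ref{lem:zeta}, the event $\cE$ holds and $\zeta$ is small enough with probability tending to one.
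\end{proof}

\end{document}
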